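# FINITE FISHER–VON MISES MIXTURES FOR DIRECTIONAL DATA AND SHARP APPROXIMATION ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

This paper determines, to first order, how many Fisher–von Mises components are needed to replace a nonparametric prior or marginal density on $S^d$, $d\ge2$. On $S^2$, the Fourier coefficients of degree at most $B$ of any smooth positive density are reproduced exactly by a mixture with $(1/4+o(1))B^2$ components, and a generic such density requires at least $(B+1)^2/4$. For Fisher–von Mises sampling on $S^2$ with a fixed concentration, the error of the best $k$-component approximation to the marginal density, in the worst case over all priors, is $\exp\{-(1+o(1))\sqrt k\log k\}$. This holds provided that the components may be more concentrated than the sampling density, however slightly. If they must have the same concentration, the constant in the exponent is at most $1/\sqrt2$.

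*AMS subject classifications.* Primary 62H11, 41A46; secondary 62C12, 65D32.

*Key words and phrases.* Conjugate priors, finite mixtures, moment matching, quadrature, spherical harmonics.

## 1. Introduction.

Bayesian calculations for directional data are explicit when the sampling density and the prior are both Fisher–von Mises; see Mardia and El-Atoum (1976). Healy and Kim (1996) removed the restriction to conjugate priors by describing the prior and the marginal density through their Fourier coefficients up to a bandlimit $B$. Closed forms are then lost, and the computation is moved to a grid. The sampling theorem that they use, due to Driscoll and Healy (1994), has $4B^2$ points on $S^2$. They note that linear algebra rules out using fewer than about $B^2$ numbers.

Finite mixtures of conjugate priors keep the closed forms, and they can approximate any prior; see Dalal and Hall (1983) and Diaconis and Ylvisaker (1985). A Fisher–von Mises component on $S^2$ has four parameters: a weight, two angles and a concentration. Thus one cannot hope to carry $B^2$ arbitrary coefficients with fewer than about $B^2/4$ components. We show that for smooth positive densities this count is attained, with positive weights and with no error in the coefficients. The same construction gives the exact constant in the exponent for the best approximation of the marginal density by finite mixtures.

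The standard way to shorten a mixture is to keep the kernel fixed and match moments of the mixing distribution by Carathéodory's theorem, as in Ghosal and van der Vaart (2001). This spends one component on each coefficient. Ma, Wu and Yang (2025) obtained matching orders for Gaussian location mixtures on the line. In more than one dimension, the number of atoms needed to match the moments of an arbitrary measure has been bounded above by Riener and Schweighofer (2018) and below by di Dio and Kummer (2021), with different leading constants. For the uniform density on $S^2$, Cheng and Yu (2026) match degree $B$ with $(13/32+o(1))B^2$ point masses. The parameter count for point masses, which goes back to McLaren (1963), is $B^2/3$. To get below it for a generic density, the concentration of almost every component has to serve as a further degree of freedom. I am not aware of an earlier construction that does this.

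The results are asymptotic existence theorems. They do not cover the circle, and they give neither an explicit threshold for $B$ nor a practical algorithm.

The paper is arranged as follows.

Section 2 collects the facts that we need about spherical harmonics and Bessel functions. Section 3 states the two main theorems.

Section 4 applies the first theorem to Bayes estimation of the mean direction. It also gives an example showing that the second theorem fails if all components must have the sampling concentration.

Section 5 describes the quadrature rules behind the upper bounds, first in Euclidean space and then on the sphere.

The results of Sections 3 and 4 are proved in Section 6, and those of Section 5 in the Appendix.

## 2. Fourier analysis of Fisher–von Mises densities.

Throughout, $d\ge2$ is fixed and integrals over $S^d\subset\mathbf R^{d+1}$ are with respect to surface measure. The letters $c,C$ denote positive constants that may change from line to line. Background may be found in Dai and Xu (2013).

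Let $H_l$ be the space of real spherical harmonics of degree $l$. Its reproducing kernel $Z_l(\omega\cdot y)$ satisfies $|Z_l|\le Z_l(1)\le C(l+1)^{d-1}$. For a function or measure $f$, we write $f_l$ for its projection onto $H_l$. Put
$$
\Pi_B=H_0\oplus\cdots\oplus H_B,\qquad D_B=\dim\Pi_B .
$$
Then $D_B=(B+1)^2$ when $d=2$, and in general
$$
D_B\sim\frac{2B^d}{d!}=\frac{|S^d|\operatorname{vol}\{\xi\in\mathbf R^d:|\xi|\le B\}}{(2\pi)^d}. \tag{1}
$$

The Fisher–von Mises density with direction $\mu$ and concentration $\kappa\ge0$ is
$$
F(x\mid\mu,\kappa)=c(\kappa)e^{\kappa\mu\cdot x}=\sum_{l\ge0}\lambda_l(\kappa)Z_l(\mu\cdot x),
\qquad \lambda_l(\kappa)=\frac{I_{l+\nu}(\kappa)}{I_\nu(\kappa)},
$$
where $\nu=(d-1)/2$ and $I$ is the modified Bessel function. For $\kappa>0$, the numbers $\lambda_l(\kappa)$ lie in $(0,1]$, decrease in $l$ and are nondecreasing in $\kappa$. The power series of $I$ gives
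$$
\lambda_l(\kappa)=\frac{(\kappa/2)^l}{(\nu+1)_l}\,\frac{\phi(l,\kappa)}{\phi(0,\kappa)},
\qquad
\phi(l,\kappa)=\sum_{j\ge0}\frac{(\kappa^2/4)^j}{j!\,(l+\nu+1)_j}, \tag{2}
$$
where $(a)_j$ is the rising factorial. Hence, for fixed $\kappa,\kappa'>0$,
$$
\lambda_l(\kappa)=e^{-l\log l+O(l)},\qquad
\lambda_l(\kappa)/\lambda_l(\kappa')\asymp(\kappa/\kappa')^l. \tag{3}
$$
For large concentrations we use the inequalities of Amos (1974),
$$
\operatorname{arsinh}(a/\kappa)\le\log\{I_a(\kappa)/I_{a+1}(\kappa)\}\le\operatorname{arsinh}((a+1)/\kappa),\qquad a\ge0 .
$$
Summing them yields
$$
-\log\lambda_l(\kappa)=\frac{l^2}{2\kappa}+O\Big(\frac l\kappa+\frac{l^4}{\kappa^3}\Big),
\qquad 1-\lambda_l(\kappa)\le \frac{Cl^2}{\kappa}. \tag{4}
$$

We also need two standard facts about smooth multipliers. Let $\sigma$ range over a $C^\infty$-bounded set of functions supported in a fixed compact subset of $(0,2)$, and put $G_B=\sum_l\sigma(l/B)Z_l$. First, for all $j$ and $K$,
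$$
|G_B^{(j)}(\cos\theta)|\le C_{j,K}B^{d+2j}(1+B\theta)^{-K},\qquad 0\le\theta\le\pi; \tag{5}
$$
see Brown and Dai (2005) or Section 2.6 of Dai and Xu (2013). Second, the Mehler–Heine formula turns the sum defining $G_B$ into a Riemann sum, so that
$$
B^{-d}G_B(\cos(|x|/B))-(2\pi)^{-d}\int_{\mathbf R^d}\sigma(|\xi|)e^{i\xi\cdot x}\,d\xi\to0, \tag{6}
$$
uniformly in $\sigma$ and in bounded $x\in\mathbf R^d$.

## 3. Approximation.

By a *$k$-component mixture* we mean a density
$$
M=\sum_{j=1}^k w_jF(\cdot\mid\mu_j,\kappa_j),\qquad w_j\ge0,\quad\sum_jw_j=1 .
$$
For a density $\pi(\cdot)$ on $S^d$, let $N_B(\pi)$ be the least $k$ for which some such mixture has $M_l=\pi_l$ for all $l\le B$.

**THEOREM 3.1.** *Let $d\ge2$. Every strictly positive $C^\infty$ density $\pi$ on $S^d$ satisfies*
$$
N_B(\pi)\le(1+o(1))\frac{D_B}{d+2}\qquad\text{as }B\to\infty .
$$
*Outside a set of such densities that is meagre in the $C^\infty$ topology, $N_B(\pi)\ge D_B/(d+2)$ for every $B$.*

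In the next result no regularity is asked of the prior. Fix a sampling concentration $\kappa>0$. For a probability measure $\pi$ on $S^d$, the marginal density is
$$
m_\pi(x)=\int_{S^d}F(x\mid\mu,\kappa)\,\pi(d\mu).
$$
Let $\mathcal M_k(J)$ be the set of $k$-component mixtures whose concentrations all lie in $J$, and put
$$
\beta_d=\frac1d\left(\frac{(d+2)\,d!}{2}\right)^{1/d}.
$$
In particular, $\beta_2=1$.

**THEOREM 3.2.** *Let $d\ge2$ and $0<\kappa<\kappa'$ be fixed. As $k\to\infty$, each of the quantities*
$$
\sup_\pi\ \inf_{M\in\mathcal M_k([0,\infty))}\|m_\pi-M\|_1,
\qquad
\sup_\pi\ \inf_{M\in\mathcal M_k([\kappa,\kappa'])}\|m_\pi-M\|_\infty
$$
*equals $\exp\{-(\beta_d+o(1))k^{1/d}\log k\}$. The suprema are over all probability measures on $S^d$.*

Thus an arbitrarily short interval of concentrations above $\kappa$ gives the same constant as the whole half-line.

## 4. Applications.

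We look first at estimation of the mean direction and then at the role of the concentration parameter.

### 4.1. *Conjugate Bayes estimation of the mean direction.*

Let $X$ have density $F(\cdot\mid\mu,\kappa)$. Use the loss $1-\mu\cdot\mu^*$, and write $r(\cdot)$ for the Bayes risk under $\pi$. As in Section 4.1 of Healy and Kim (1996), the Bayes estimator is
$$
\mu_b(x)=\frac{v_\pi(x)}{|v_\pi(x)|},\qquad v_\pi(x)=\int_{S^d}\mu\,F(x\mid\mu,\kappa)\,\pi(\mu)\,d\mu ,
$$
with an arbitrary value where $v_\pi$ vanishes. If the prior is a $k$-component mixture $M$, the integral is explicit:
$$
v_M(x)=\sum_{j=1}^kw_j\frac{c(\kappa)c(\kappa_j)}{c(|\theta_j|)}\,\lambda_1(|\theta_j|)\frac{\theta_j}{|\theta_j|},
\qquad\theta_j=\kappa x+\kappa_j\mu_j .
$$
A term with $\theta_j=0$ is read as zero.

**COROLLARY 4.1.** *Let $d\ge2$ and $\kappa>0$, and let $\pi$ be a strictly positive $C^\infty$ density. There are $k$-component priors whose Bayes estimators $\mu^{(k)}$ satisfy, under $\pi$,*
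$$
r(\mu^{(k)})-r(\mu_b)\le\exp\{-(\beta_d+o(1))k^{1/d}\log k\}.
$$

### 4.2. *Components with the sampling concentration.*

Replacing the prior by $k$ point masses produces a marginal density in $\mathcal M_k(\{\kappa\})$. The following example shows that Theorem 3.2 does not extend to this case. It is a quantitative form of the grid examples used for exact moment problems; see di Dio and Kummer (2021).

**PROPOSITION 4.2.** *On $S^2$, for fixed $\kappa>0$,*
$$
\sup_\pi\ \inf_{M\in\mathcal M_k(\{\kappa\})}\|m_\pi-M\|_1\ge\exp\{-(2^{-1/2}+o(1))\sqrt k\log k\}.
$$

For a given worst-case accuracy on $S^2$, discretizing the prior therefore requires asymptotically at least twice as many components as Theorem 3.2 does.

## 5. Quadrature with variable concentration.

Near a point of the sphere, and on the scale $1/B$, a harmonic of degree $l$ resembles a superposition of plane waves with $|\xi|=l/B$. Changing the concentration multiplies such a wave by approximately $e^{z\psi(|\xi|)}$ for a suitable parameter $z$. Here $\psi(s)=s$ for bounded concentrations, and $\psi(s)=s^2$ for concentrations of order $B^2$. We therefore begin with a Euclidean problem in which each node has a position $x$ and a height $z$.

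### 5.1. *Euclidean rules.*

A *spectrum* is a finite set $\Sigma\subset(\mathbf R^d\setminus\{0\})\times\mathbf R$ that is invariant under $(\xi,s)\mapsto(-\xi,s)$. We call $\xi$ a frequency and $s$ its rate. Let $V(\Sigma)$ be the space of real-valued linear combinations of the functions $e^{i\xi\cdot x+sz}$, $(\xi,s)\in\Sigma$. Its dimension is $|\Sigma|$.

A *rule* is a finite family of nodes $(x_j,z_j)$, not necessarily distinct, with weights $a_j>0$. We use the following terms.

- The rule is *null* if $\sum_ja_jf(x_j,z_j)=0$ for all $f\in V(\Sigma)$.
- Its *defect* is the dimension of the space of $f\in V(\Sigma)$ that vanish, together with their gradient in $(x,z)$, at every node.
- It is *regular* if the defect is zero. Equivalently, the map from weights and nodes to $V(\Sigma)^*$ is a submersion at the rule.

Let $R(\Sigma)$ be the least size of a regular null rule. Clearly $R(\Sigma)\ge|\Sigma|/(d+2)$. An increasing affine change of the rates does not alter $R(\Sigma)$, since it can be absorbed into the heights and weights. We call $\Sigma$ *economical* if
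$$
R(\Sigma')\le\frac{|\Sigma'|}{d+2}+3\qquad\text{for every spectrum }\Sigma'\subset\Sigma .
$$

**LEMMA 5.1.** *Let $X$ be a null rule, possibly empty, with defect $e$, and let $Y\subset\mathbf R^{d+1}$ be finite. There is a regular null rule with at most $|X|+|Y|+2e$ nodes, which include arbitrarily small perturbations of the nodes of $X$ and the points of $Y$. In particular, $R(\Sigma)\le2|\Sigma|$.*

**LEMMA 5.2.** *If every rate in $\Sigma_1$ is smaller than every rate in $\Sigma_2$, then $R(\Sigma_1\cup\Sigma_2)\le R(\Sigma_1)+R(\Sigma_2)$.*

**LEMMA 5.3.** *Let $\Sigma=\{(\pm\xi_k,s_k):1\le k\le n\}$. Suppose that the $\xi_k$ are linearly independent over $\mathbf Q$, and that any $d+2$ or fewer of the vectors $(1,\xi_k,s_k)$ are linearly independent over $\mathbf R$. Then $\Sigma$ is economical, and it remains so under small changes of the $\xi_k$ and $s_k$.*

Lemma 5.2 is a separation of scales of the kind used in Viro's patchworking. It lets us cut a lattice of frequencies into thin spherical shells and treat each shell alone. A lattice has many rational relations. For a suitable lattice, however, a typical very thin shell is close to a set with none, and Lemma 5.3 applies to it.

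From now on $\psi$ is real analytic on $(0,\infty)$ with $\psi'>0$, and
$$
e_\xi(x,z)=e^{i\xi\cdot x+z\psi(|\xi|)} .
$$
For a lattice $\Gamma\subset\mathbf R^d$, put $\Gamma^*=\{\gamma:\gamma\cdot\Gamma\subset2\pi\mathbf Z\}$.

**THEOREM 5.4.** *Let $d\ge2$ and $\varepsilon>0$, and let $A=\{a\le|\xi|\le b\}$ with $0<a<b$. There are a lattice $\Gamma$ and a family of nodes $(x_j,z_j)$ with weights $a_j>0$, $\Gamma$-periodic in $x$ and with $z_j\le-2$, such that:*

(i) *the number of nodes per unit volume of $\mathbf R^d$ is at most $(1+\varepsilon)\operatorname{vol}(A)/\{(d+2)(2\pi)^d\}$;*

(ii) *the sum of $a_je_\gamma(x_j,z_j)$ over one period is zero for every $\gamma\in\Gamma^*\cap A$;*

(iii) *no nonzero combination of the $e_\xi$, with frequencies in $A$ and in a single coset of $\Gamma^*$, vanishes with its gradient at all the nodes.*

### 5.2. *Rules on $S^d$.*

Fix $0<\eta<1/2$ and let $V_B=\bigoplus_{\eta B\le l\le B}H_l$. Suppose that $\sigma_B$ are smooth real functions with
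$$
\sigma_B(s,z)\to e^{z\psi(s)}\quad\text{with all derivatives, locally uniformly in }s>0,\ z<0. \tag{7}
$$

**THEOREM 5.5.** *Let $d\ge2$ and $\varepsilon>0$, and assume (7). There are constants $c,C>0$ such that for all large $B$ the following holds with some $N\le(1+\varepsilon)D_B/(d+2)$. To each $g\in V_B$ with $\|g\|_\infty\le c$ one can assign, continuously in $g$, points $\omega_j\in S^d$, heights $z_j\in[-C,-1]$ and weights $w_j>0$ with $\sum_jw_j\le C$, so that*
$$
\sum_{j=1}^Nw_j\,\sigma_B(l/B,z_j)\,Z_l(\omega_j\cdot y)=g_l(y),\qquad \eta B\le l\le B,\quad y\in S^d .
$$

The proof corrects an approximate rule by means of an $L^1$ sampling inequality. Such inequalities play a similar part in the construction of spherical designs by Bondarenko, Radchenko and Viazovska (2013).

## 6. Approximation proofs.

The mixtures have two groups of components. The larger group comes from Theorem 5.5 and controls the high degrees. A small group of less concentrated components controls the low degrees.

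**LEMMA 6.1.** *Fix $0<\eta<1/2$. Let $\kappa_B(z)$, $z<0$, be concentrations that depend continuously on $z$, and let $b_l>0$. Suppose that $\lambda_l(\kappa_B(z))\le b_l$ for $l\ge0$, and that*
$$
\lambda_l(\kappa_B(z))=b_l\,\sigma_B(l/B,z),\qquad l\ge1,
$$
*with $\sigma_B$ as in (7). Let $h$ be a density, let $\kappa_0>0$ and $W>0$ be allowed to depend on $B$, and put $\gamma_l=\lambda_l(\kappa_0)$. Assume that, as $B\to\infty$,*
$$
\liminf\ \min_{S^d}\sum_{l\le2\eta B}\frac{h_l}{\gamma_l}>0, \tag{8}
$$
$$
B^d\max_{l<\eta B}\frac{Wb_l}{\gamma_l}\to0,
\qquad
B^d\max_{2\eta B<l\le B}\frac{\gamma_l+\|h_l\|_\infty}{Wb_l}\to0 . \tag{9}
$$
*Then for large $B$ there is a mixture $M$ with $M_l=h_l$ for $l\le B$ and with at most*
$$
(1+\eta)D_B/(d+2)+D_{\lfloor4\eta B\rfloor}
$$
*components. Its concentrations are $\kappa_0$ or $\kappa_B(z)$ with $z\in[-C,-1]$. The threshold for $B$ is uniform over any class of $h$ on which (8) and (9) hold uniformly.*

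**PROOF.** Apply Theorem 5.5 with $\varepsilon=\eta$. For $g\in V_B$ with $\|g\|_\infty\le c$, put
$$
P^g=\sum_jw_jF(\cdot\mid\omega_j,\kappa_B(z_j)).
$$
Then $P^g_l=b_lg_l$ for $\eta B\le l\le B$, and $\|P^g_l\|_\infty\le Cb_l(l+1)^{d-1}$ for all $l$.

By Carathéodory's theorem there is a quadrature rule for surface measure, with at most $D_{\lfloor4\eta B\rfloor}$ nodes $y_i$ and weights $c_i>0$, that is exact on $\Pi_{\lfloor4\eta B\rfloor}$. Define
$$
\rho^g=\sum_{l\le2\eta B}\frac{h_l}{\gamma_l}-W\sum_{l<\eta B}\frac{P_l^g}{\gamma_l},
\qquad
Q^g=\sum_ic_i\,\rho^g(y_i)F(\cdot\mid y_i,\kappa_0).
$$
By (8) and the first part of (9), $\rho^g>0$ for large $B$. The quadrature rule gives $Q^g_l=\gamma_l\rho^g_l$ for $l\le2\eta B$. In particular, $Q^g$ has mass at most one, so $\|Q_l^g\|_\infty\le C\gamma_l(l+1)^{d-1}$ for all $l$.

By the second part of (9), the continuous map
$$
g\mapsto\sum_{2\eta B<l\le B}\frac{h_l-Q_l^g}{Wb_l}
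$$
sends the ball $\{g\in V_B:\|g\|_\infty\le c\}$ into itself for large $B$. By Brouwer's theorem it has a fixed point $g$.

Put $M=Q^g+WP^g$. For $l<\eta B$, we have $M_l=h_l$ by the definition of $\rho^g$. For $\eta B\le l\le2\eta B$, this holds because $g_l=0$. For $2\eta B<l\le B$, it is the fixed point equation. The case $l=0$ shows that the weights sum to one. □

**PROOF OF THEOREM 3.1.** Take
$$
b_l=1,\qquad \kappa_B(z)=-\frac{B^2}{2z},\qquad \sigma_B(s,z)=\frac{I_{Bs+\nu}(\kappa_B(z))}{I_\nu(\kappa_B(z))} .
$$
To verify (7), use Schläfli's formula [Watson (1944), Section 6.22]: for $\operatorname{Re}\kappa>0$,
$$
I_a(\kappa)=\frac1\pi\int_0^\pi e^{\kappa\cos\theta}\cos(a\theta)\,d\theta-\frac{\sin a\pi}{\pi}\int_0^\infty e^{-\kappa\cosh u-au}\,du .
$$
Let $(s,z)$ lie in a compact subset of $\mathbf C\times\{\operatorname{Re}z<0\}$. The second term is then $O(e^{-cB^2})$. In the first, substitute $\theta=u/B$. Dominated convergence gives, uniformly,
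$$
Be^{-\kappa_B(z)}I_{Bs+\nu}(\kappa_B(z))\to\frac1\pi\int_0^\infty e^{u^2/(4z)}\cos(su)\,du=\sqrt{-z/\pi}\;e^{zs^2}.
$$
These functions are holomorphic, so their derivatives converge too. Thus (7) holds with $\psi(s)=s^2$.

Now let $h$ be the given density, and put
$$
q=d+1,\qquad \kappa_0=\frac{\eta^2B^2}{2q\log B},\qquad W=B^{-2q}.
$$
By (4), $\gamma_l=(1+o(1))B^{-q(l/\eta B)^2}$ uniformly in $l\le B$. Also $\|h_l\|_\infty$ decreases faster than any power of $l$. The two expressions in (9) are therefore $O(B^{d-q})$ and $O(B^{d-2q})$.

The sum in (8) tends uniformly to $h$. Indeed, $\gamma_l\to1$ uniformly for $l\le\sqrt B$, and $1/\gamma_l\le2B^{4q}$ for the remaining terms. Hence Lemma 6.1 applies. Since $D_{\lfloor4\eta B\rfloor}/D_B\to(4\eta)^d$ and $\eta$ is arbitrary, the upper bound follows.

For the lower bound, suppose that $(d+2)k<D_B$. The projections of $k$-component mixtures onto $H_1\oplus\cdots\oplus H_B$ depend smoothly on $(d+2)k-1<D_B-1$ parameters. They form a countable union of compact null sets. Projection is continuous and open on the space of positive smooth densities, so the preimage of this union is meagre. Take the union over $k$ and $B$. □

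**PROOF OF THEOREM 3.2.** Since $\|\cdot\|_1\le|S^d|\,\|\cdot\|_\infty$, it suffices to bound the second quantity from above and the first from below.

*Upper bound.* Fix $\kappa_0\in(\kappa,\kappa')$, and take
$$
b_l=\lambda_l(\kappa'),\qquad\kappa_B(z)=\kappa'e^{z/B},\qquad W=(\kappa_0/\kappa')^{3\eta B/2},\qquad h=m_\pi .
$$
By (2), we may use
$$
\sigma_B(s,z)=e^{zs}\,\frac{\phi(Bs,\kappa'e^{z/B})\,\phi(0,\kappa')}{\phi(Bs,\kappa')\,\phi(0,\kappa'e^{z/B})}.
$$
The fraction tends to one locally uniformly for complex $z$ and $\operatorname{Re}s>0$. So (7) holds with $\psi(s)=s$. By (3), both expressions in (9) are exponentially small in $B$, uniformly in $\pi$.

For $0<a<b$, consider the kernel
$$
T_{a,b}(\mu\cdot x)=\sum_l\frac{\lambda_l(a)}{\lambda_l(b)}Z_l(\mu\cdot x).
$$
Its coefficients decay geometrically, so the series converges uniformly and is real analytic. Condition (8) will hold uniformly in $\pi$ once we know that $T_{\kappa,\kappa_0}$ is strictly positive.

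Put $i_l(r)=r^{-\nu}I_{l+\nu}(r)$. If $f\ge0$ is a spherical polynomial, then $U(r\mu)=\sum_lf_l(\mu)i_l(r)/i_l(b)$ solves $\Delta U=U$ in the ball of radius $b$, with boundary values $f$. The maximum principle gives $U\ge0$, and hence $T_{a,b}\ge0$. Being analytic with integral one, $T_{a,b}$ is positive almost everywhere. For $a<a'<b$, it is the convolution of $T_{a,a'}$ and $T_{a',b}$, so it is positive everywhere.

Lemma 6.1 now gives a mixture $M$ whose concentrations lie in $[\kappa,\kappa']$ for large $B$, and
$$
\|m_\pi-M\|_\infty\le C\sum_{l>B}l^{d-1}\lambda_l(\kappa')=e^{-B\log B+O(B)} .
$$
The number of components is at most $(1+C\eta)D_B/(d+2)$. Choose the largest $B$ for which this is at most $k$, use (1), and let $\eta\to0$.

*Lower bound.* We count sign patterns, following Warren (1968) and Maiorov (1999). Warren's theorem states that $m\ge n$ real polynomials of degree at most $\Delta$ in $n$ variables realize at most $(4e\Delta m/n)^n$ patterns of strict signs.

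Fix $\varepsilon>0$ and put $n=(d+2)k$. Let $B$ be least with $D:=D_B-1\ge(1+\varepsilon)n$. Let $Y_1,\dots,Y_D$ be orthonormal harmonics spanning $H_1\oplus\cdots\oplus H_B$, and let $l(i)$ be the degree of $Y_i$. Put $\rho=B^{-2d}\lambda_B(\kappa)$. Since $\|Y_i\|_\infty\le CB^{d/2}$, for large $B$ and any $u\in[-\rho,\rho]^D$ the function
$$
|S^d|^{-1}+\sum_iu_iY_i/\lambda_{l(i)}(\kappa)
$$
is a prior density. Its marginal has coefficient vector $u$.

A mixture has coefficients $\sum_jw_j\lambda_{l(i)}(\kappa_j)Y_i(\mu_j)$. We replace these by polynomials in $n$ variables. By (4), truncating every $\kappa_j$ at $2^{B^2}$ changes each $\lambda_{l(i)}(\kappa_j)$ by at most $CB^22^{-B^2}$. Next write $\lambda_l=J_l/J_0$, where
$$
J_l(\zeta)=\int_{S^d}e^{\zeta(\mu\cdot x-1)}\frac{Z_l(\mu\cdot x)}{Z_l(1)}\,dx .
$$
The $J_l$ are entire and uniformly bounded on $\operatorname{Re}\zeta\ge-1$. Also $1/J_0(\zeta)\le C(1+\zeta)^{d/2}$ for $\zeta\ge0$. On each of the intervals $[0,1]$ and $[2^{q-1},2^q]$, $1\le q\le B^2$, the Taylor polynomial of $J_l$ of degree $B^3$ about the midpoint has error $O(3^{-B^3})$.

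After an arbitrarily small move, each $\mu_j$ has stereographic coordinates $y_j\in\mathbf R^d$. The function $(1+|y_j|^2)^BY_i(\mu_j)$ is a polynomial in $y_j$ of degree at most $2B$. Take as variables $y_j$, $\kappa_j$ and
$$
w_j\,J_0(\kappa_j)^{-1}(1+|y_j|^2)^{-B}.
$$
For large $B$, every mixture then has its coefficient vector within $2^{-B^2/2}$, in the maximum norm, of the image of one of $(B^2+1)^k$ polynomial maps $\mathbf R^n\to\mathbf R^D$ of degree at most $2B^3$.

Divide $[-\rho,\rho]^D$ into $G^D$ equal cubes, where $G=\lceil B^{7/\varepsilon}\rceil$. The cubes are cut out by $D(G+1)$ hyperplanes. By Warren's theorem, the images meet the interiors of at most
$$
(B^2+1)^k\{8eB^3D(G+1)/n\}^n\le(B^6G)^n<G^D
$$
cubes when $B$ is large. Let $u$ be the center of a cube whose interior is missed, and let $\pi$ be the corresponding prior.

By (3), $2^{-B^2/2}=o(\rho/G)$. So every $k$-component mixture $M$ differs from $m_\pi$ by at least $\rho/(2G)$ in some coefficient. Therefore
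$$
\|m_\pi-M\|_1\ge cB^{-d/2}\rho/G=e^{-B\log B+O(B)} .
$$
Use (1) and let $\varepsilon\to0$. □

**PROOF OF COROLLARY 4.1.** By Theorem 3.1, some $k$-component mixture $M$ matches $\pi$ through a degree $B$ with $D_B\sim(d+2)k$. Expand $\mu e^{\kappa\mu\cdot x}$ in powers of $\mu$. The terms of degree at most $B$ have equal integrals under $\pi$ and $M$, so
$$
\sup_x|v_\pi(x)-v_M(x)|\le C\sum_{j\ge B}\kappa^j/j!=e^{-B\log B+O(B)} .
$$
Since $(\mu_b-\mu^{(k)})\cdot v_M\le0$,
$$
r(\mu^{(k)})-r(\mu_b)=\int(\mu_b-\mu^{(k)})\cdot v_\pi\,dx\le2\int|v_\pi-v_M|\,dx .\qquad\square
$$

**PROOF OF PROPOSITION 4.2.** Let $n$ be least with $2n^2>k$, and put $a_i=i/(2n)$ for $1\le i\le n$. Let $G$ consist of the $2n^2$ points
$$
\big(a_i,\ a_j,\ \pm(1-a_i^2-a_j^2)^{1/2}\big),
$$
and let $\pi$ be uniform on $G$. Put $q(u)=\prod_i(u-a_i)$ and $p(x)=q(x_1)^2+q(x_2)^2$.

If $a_i$ is nearest to $u$, then $|u-a_j|\ge|i-j|/(4n)$ for all $j$. Hence $|q(u)|\ge C^{-n}|u-a_i|$. The third coordinates of the points of $G$ are bounded away from zero, so
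$$
\operatorname{dist}(x,G)\le C^n\sqrt{p(x)},\qquad x\in S^2 .
$$

Let $\pi'$ be a probability measure with at most $k$ atoms. Some $\omega\in G$ is at distance at least $1/(4n)$ from all of them. Let $L(x)$ be the product of $(x_3+\omega_3)/(2\omega_3)$ and the Lagrange polynomials in $x_1$ and $x_2$, on the points $a_i$, that correspond to $\omega_1$ and $\omega_2$. Then $L$ has degree $2n-1$, equals one at $\omega$ and vanishes on the rest of $G$. Its supremum and Lipschitz constant are at most $C^n$. Thus $|L|\le C^n\operatorname{dist}(\cdot,G)\le C^n\sqrt p$ at the atoms of $\pi'$.

Let $\delta$ be the maximum of $|\int f\,d(\pi-\pi')|$ over $f\in\Pi_{2n}$ with $\|f\|_\infty\le1$. Since $\int p\,d\pi=0$,
$$
\frac1{2n^2}=\int L\,d\pi\le C^n\delta+C^n\Big(\int p\,d\pi'\Big)^{1/2}\le C^n(\delta+\sqrt\delta).
$$
So $\delta\ge C^{-n}$. On the other hand,
$$
\int f\,d(\pi-\pi')=\int\sum_{l\le2n}\frac{f_l}{\lambda_l(\kappa)}\,(m_\pi-m_{\pi'})\,dx ,
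$$
which gives $\delta\le Cn^2\|m_\pi-m_{\pi'}\|_1/\lambda_{2n}(\kappa)$. The result follows from (3) and $2n\sim\sqrt{2k}$. □

## APPENDIX

We use repeatedly the fact that a zero at which a map is a submersion persists, as a nearby zero of the same kind, under small $C^1$ perturbations of the map.

**PROOF OF LEMMA 5.1.** Let $V_0\subset V(\Sigma)$ be the $e$-dimensional space of functions that vanish with their gradient on $X$. For each $z$, a member of $V(\Sigma)$ is a trigonometric sum in $x$ with mean zero. So no nonzero member is nonnegative, and the convex cone generated by point evaluations is all of $V_0^*$.

Choose $e$ points whose evaluations form a basis of $V_0^*$. Give weight one to these points and to those of $Y$. By Carathéodory's theorem for cones, at most $e$ further points with positive weights cancel this sum on $V_0$. We obtain a rule $X'$ that annihilates $V_0$.

Let $\Phi(\zeta)$ and $\widetilde\Phi(\zeta')$ be the elements of $V(\Sigma)^*$ defined by $X$ and $X'$ after their weights and nodes are displaced by $\zeta$ and $\zeta'$. We have $\Phi(0)=0$, and the range of $D\Phi(0)$ is the annihilator of $V_0$. Hence $D\Phi(0)\tau=-\widetilde\Phi(0)$ for some $\tau$. The map
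$$
(t,\zeta,\zeta')\mapsto t^{-1}\Phi(t(\tau+\zeta))+\widetilde\Phi(\zeta')
$$
extends smoothly to $t=0$. It vanishes at the origin and is a submersion in $(\zeta,\zeta')$ there. So for small $t>0$ it has a zero with $(\zeta,\zeta')$ small. The displaced $X$, together with $t$ times the displaced $X'$, is then a null rule. It is regular because $X\cup X'$ has defect zero, which is an open condition on the nodes. □

**PROOF OF LEMMA 5.2.** Take regular null rules for $\Sigma_1$ and $\Sigma_2$, and a number $s_0$ strictly between the two sets of rates. Add $Z$ to the heights of the second rule, and multiply its weights by $e^{-s_0Z}$. Its value on $e^{i\xi\cdot x+sz}$ is multiplied by $e^{(s-s_0)Z}$.

Consider the equations stating that the union of the two rules, with displaced weights and nodes, is null. Divide the equation for each $(\xi,s)\in\Sigma_2$ by $e^{(s-s_0)Z}$. As $Z\to\infty$, the system converges locally in $C^1$ to the two uncoupled systems for $\Sigma_1$ and $\Sigma_2$. Their submersive zero persists for large $Z$. □

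**PROOF OF LEMMA 5.3.** Put $q=\lceil n/(d+2)\rceil$ and $J=2q+1$. Assign labels $c_k\in\{1,\dots,q\}$, using each label at most $d+2$ times. For an array $u=(u_{jk})$ of complex numbers of modulus one, consider
$$
(b_j,v_j,z_j)_{j=1}^J\mapsto\Big(\sum_{j=1}^J(1+b_j)\,u_{jk}\,e^{i\xi_k\cdot v_j+s_kz_j}\Big)_{k=1}^n\in\mathbf C^n. \tag{10}
$$
When $u_{jk}=e^{2\pi ijc_k/J}$, this map vanishes at the origin.

It is also a submersion there. Suppose that $C_1,\dots,C_n\in\mathbf C$ satisfy
$$
\operatorname{Re}\sum_kC_ku_{jk}\,(1,i\xi_k,s_k)=0\qquad\text{for all }j .
$$
Take the discrete Fourier transform in $j$. The residues $\pm1,\dots,\pm q$ are distinct modulo $J$, so $\sum_{k:c_k=c}C_k(1,i\xi_k,s_k)=0$ for each label $c$. The independence assumption gives $C_k=0$ for all $k$.

By Kronecker's theorem there are $x_j\in\mathbf R^d$ for which the array $(e^{i\xi_k\cdot x_j})$ is arbitrarily near $(e^{2\pi ijc_k/J})$. For this array, (10) still has a submersive zero near the origin. The nodes $(x_j+v_j,z_j)$ with weights $1+b_j$ form a regular null rule of size $J\le|\Sigma|/(d+2)+3$.

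The same argument applies to each of the finitely many subspectra. The resulting rules persist under small changes of the $\xi_k$ and $s_k$. □

The next lemma is where $d\ge2$ is used. A symmetric set of frequencies $\gamma$ is identified with the spectrum having rates $\psi(|\gamma|)$.

**LEMMA A.1.** *Let $d\ge2$ and $\varepsilon>0$, and let $A=\{a\le|\xi|\le b\}$ with $0<a<b$. There are lattices $\Lambda\subset\mathbf R^d$, with fundamental cells of arbitrarily small diameter, such that $S=\Lambda\cap A$ satisfies $R(S)\le(1+\varepsilon)|S|/(d+2)$.*

**PROOF.** Choose a lattice $\Lambda_0\subset\mathbf R^{d-1}$ in which $|m|=|m'|$ only for $m'=\pm m$. Any Gram matrix whose entries on and above the diagonal are rationally independent will do.

We use parameters $n,\tau,h,\delta$. First $n$ is taken large and $\tau$ small, then $h$ small, and finally $\delta$ small. Let $\alpha:h\Lambda_0\to\mathbf R$ be a random homomorphism whose values on a basis are independent and uniform on $[0,1]$. Put
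$$
\Lambda=\{(m,\ \delta(k+\alpha(m))):m\in h\Lambda_0,\ k\in\mathbf Z\}.
$$
We call $m$ the *column* of such a point. The lattice has a cell of diameter $O(h+\delta)$, and $|S|\asymp h^{1-d}\delta^{-1}$. Almost surely, two points of $\Lambda$ have equal norms only if they are equal or opposite.

Put $H=nh^{d-1}$. Cut space into shells $r\le|\xi|<r+H\delta$, where $r$ runs through a uniformly random translate of $H\delta\mathbf Z$. The number of shells meeting $A$ is $O(|S|/n)$. Call a point *flat* if its last coordinate is at most $\tau$ in absolute value. There are $O(\tau|S|)$ flat points in $S$. Let $\Sigma(r)$ be the set of nonflat points of $\Lambda$ in the shell that starts at $r$.

Split $S$ according to norm, at the shell boundaries and on both sides of each flat pair. Lemmas 5.1 and 5.2 give
$$
R(S)\le\frac{|S|}{d+2}+C\Big(\frac1n+\tau\Big)|S|+2\sum_r|\Sigma(r)|\,\mathbf 1\{\Sigma(r)\text{ is not economical}\},
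$$
where the sum is over shells meeting $A$, and $C$ does not depend on the four parameters. The last sum has expectation $(H\delta)^{-1}T$, where
$$
T=\int_{a-H\delta}^bE\big[\,|\Sigma(r)|\,\mathbf 1\{\Sigma(r)\text{ is not economical}\}\big]\,dr .
$$
Since $(H\delta)^{-1}\asymp|S|/n$, it suffices to show, for fixed $n$ and $\tau$, that
$$
\lim_{h\to0}\ \limsup_{\delta\to0}\ T=0. \tag{11}
$$
Constants may now depend on $n$ and $\tau$.

*The limit as $\delta\to0$.* Put $g_m(r)=(r^2-|m|^2)^{1/2}$, and call $m$ *active* if $r^2-|m|^2>\tau^2$. There are $O(h^{1-d})$ active columns. For small $h$, each column contains at most one point of $\Sigma(r)$ with positive last coordinate. So the integrand in $T$ is bounded for fixed $h$. We may therefore ignore those $r$ that lie below $a$ or within $O(\delta)$ of the finitely many values at which the active set changes.

For an active column, let $U_m$ be the fractional part of $\alpha(m)-g_m(r)/\delta$. Its only candidate with positive last coordinate is
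$$
\gamma=(m,\ g_m(r)+\delta U_m).
$$
This point belongs to $\Sigma(r)$ exactly when $U_m<p_m+O(\delta)$, where
$$
p_m=Hr/g_m(r)=O(h^{d-1}).
$$
Its rate, after an affine change common to the shell, is
$$
\frac{\psi(|\gamma|)-\psi(r)}{\delta\psi'(r)}=\frac{U_m\,g_m(r)}r+O(\delta).
$$

The constant $1$ and the functions $g_m$ with distinct $|m|$ are linearly independent on any interval where they are defined. Indeed, for $m\ne0$, continuation around $r=|m|$ changes the sign of $g_m$ alone. So a nontrivial combination of the $g_m$ is analytic and nonconstant, and it carries Lebesgue measure to an absolutely continuous measure.

Take $r$ uniform on an interval where the active set is constant. By the Riemann–Lebesgue lemma, as $\delta\to0$ the variables $g_m(r)/\delta$ modulo one, one for each pair $\pm m$, become independent and uniform, and independent of $(r,\alpha)$. In the limit, given $r$, any family of $U_m$ with distinct $|m|$ is independent and uniform. For $m\ne0$, the pair $U_m,U_{-m}$ is also independent, because $2\alpha(m)$ is uniform modulo one.

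*The limiting spectrum.* Call an active column *occupied* if $U_m<p_m$. The limiting spectrum consists of the frequencies $\pm(m,g_m(r))$ with rates $U_mg_m(r)/r$, for occupied $m$. By pairwise independence, its size has second moment $O(1)$ as $h\to0$.

We discard two events. The first is that $m$ and $-m$ are both occupied for some $m\ne0$. Its probability is at most $\sum_mp_m^2=O(h^{d-1})$. The second is that some $j\le d$ occupied columns with distinct norms are affinely dependent. An affine subspace of dimension at most $d-2$ contains $O(h^{2-d})$ active columns. So there are $O(h\cdot h^{j(1-d)})$ dependent $j$-tuples, each occupied with probability $O(h^{j(d-1)})$. The two events together have probability $O(h)$.

Off these events, the hypotheses of Lemma 5.3 hold almost surely. The last coordinates $g_m(r)$ are rationally independent for all but countably many $r$. For real independence there are three cases.

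- Any $d$ or fewer of the vectors $(1,m)$ are independent.
- For $d+1$ columns, the vectors $(1,m)$ have exactly one linear relation, up to scale. For almost every $r$, the numbers $g_m(r)$ do not satisfy it.
- For $d+2$ columns, the vectors $(1,m,g_m(r))$ have exactly one linear relation, up to scale. Almost surely the rates do not satisfy it, since they have a joint density.

Almost surely no $U_m$ equals $0$, $p_m$ or $1$, so the occupied set is locally constant. Pass to an almost surely convergent representation of $(r,(U_m))$. The openness in Lemma 5.3, bounded convergence and the Cauchy–Schwarz inequality give $\limsup_{\delta\to0}T=O(\sqrt h)$. This proves (11). □

**PROOF OF THEOREM 5.4.** Take $0<\rho<a/3$ small. Apply Lemma A.1, with $\varepsilon/4$, to the annulus $\{a-2\rho\le|\xi|\le b+2\rho\}$. We obtain a lattice $\Lambda$, a set $S$ and a regular null rule $X$ for $S$. Let $\Gamma_0$ be the lattice with $\Gamma_0^*=\Lambda$. If $\rho$ and the cell of $\Lambda$ are small enough, the $\Gamma_0$-periodic extension of $X$ satisfies (i) with $\varepsilon/2$, and every coset of $\Lambda$ meets the ball $|\xi|\le\rho/2$. The extension also satisfies (ii). We modify it to obtain (iii).

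Form the matrix whose column $\gamma\in S$ lists the values and gradients of $e_{\xi+\gamma}$ on $X$. It is real analytic in $|\xi|<\rho$, and it has full column rank at $\xi=0$. So the $\xi$ with $|\xi|\le\rho/2$ at which the rank drops form a compact null set $E_0$. Put $E=E_0+S$. Since $E$ is compact and null, there are integers $n_L=o(L^d)$ such that each coset of $L^{-1}\Lambda$, $L\in\mathbf N$, has at most $n_L$ points in $E$.

Let $X_L$ be the union of the translates of $X$ by representatives of $\Gamma_0/L\Gamma_0$. Suppose that a combination of the $e_\xi$, with frequencies in $A$ and in one coset of $L^{-1}\Lambda$, vanishes with its gradient on $X_L$. Translation by an element of $L\Gamma_0$ multiplies it by a constant, so it vanishes with its gradient on all of $X+\Gamma_0$. Its parts in the different cosets of $\Lambda$ transform by different characters of $\Gamma_0$, so each part has the same vanishing property. Hence only frequencies in $E$ occur in the combination.

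In particular, $X_L$ has defect at most $n_L$ for the spectrum $L^{-1}\Lambda\cap A$. It is null for this spectrum, because frequencies outside $\Lambda$ cancel in the sum over translates.

We next add a sparse set of nodes, as in the multicoset sampling of Feng and Bresler (1996). Choose $v\in\mathbf R^d$ so that the numbers $e^{i\gamma\cdot v}$, $\gamma\in L^{-1}\Lambda$, are distinct. Put $Y=\{(jv,0):0\le j<n_L\}$. By the Vandermonde determinant, a combination with at most $n_L$ frequencies from one coset is zero if it vanishes on $Y$. So $X_L\cup Y$ satisfies (iii) for $\Gamma=L\Gamma_0$.

Property (iii) is open in the nodes. Otherwise we could pass to a limit of normalized counterexamples, since $A$ and the torus of cosets are compact. Lemma 5.1, applied to $X_L$ and $Y$, therefore gives a rule with (ii) and (iii) and with at most $L^d|X|+3n_L$ nodes. For large $L$, its $\Gamma$-periodic extension satisfies (i). Finally, subtracting a constant from all heights preserves (i)–(iii). □

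**PROOF OF THEOREM 5.5.** Take the periodic family of Theorem 5.4, with a small $\varepsilon'$ in place of $\varepsilon$, for $A=\{\eta/2\le|\xi|\le1+\varepsilon'\}$. Let $\Psi$ be a real smooth function supported in $(\eta/2,1+\varepsilon')$ and equal to one on $[\eta,1]$. Put
$$
k(x,z)=(2\pi)^{-d}\int\Psi(|\xi|)\,e_\xi(x,z)\,d\xi .
$$
Below, $\partial^\alpha$ denotes a derivative in $(x,z)$ of order at most one.

*Step 1: two Euclidean facts.* First,
$$
\sum_ja_j\,k(x_j-u,z_j)=0\qquad\text{for all }u\in\mathbf R^d. \tag{12}
$$
Indeed, the left side is periodic, and its Fourier coefficients vanish by (ii).

Second, in the Schwartz space, the closed span of the functions $u\mapsto\partial^\alpha k(x_j-u,z_j)$ contains every translate of $k(\cdot,0)$. By the Hahn–Banach theorem and the Fourier transform, it suffices to show that a distribution $G$ supported in $A$ is zero if it annihilates all the functions
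$$
m_{j\alpha}(\xi)=\partial^\alpha e_\xi(x_j,z_j).
$$
The nodes are periodic, so expansion in Fourier series shows that $G$ annihilates $m_{j\alpha}\varphi$ for every smooth $\Gamma^*$-periodic $\varphi$.

Fix $\xi_0\in A$, and let $j$ run over one period. By (iii), there are smooth functions $L_{j\alpha}$ near $\xi_0$ with
$$
\sum_{j,\alpha}L_{j\alpha}(\xi)\,m_{j\alpha}(\xi+\gamma)=\mathbf 1\{\gamma=0\}
$$
for all $\gamma\in\Gamma^*$ such that $\xi_0+\gamma\in A$. Let $\chi$ be a test function supported sufficiently near $\xi_0$, and let $\varphi_{j\alpha}$ be the periodization of $\chi L_{j\alpha}$. Then $\sum m_{j\alpha}\varphi_{j\alpha}=\chi$ in a neighborhood of $A$. So $G$ vanishes near $\xi_0$, and hence $G=0$.

Periodicity and compactness make this approximation uniform. For each $\delta>0$ there is $L$ such that, for every $x\in\mathbf R^d$, suitable real coefficients $|c_{j\alpha}|\le L$ give
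$$
\Big|k(x-u,0)-\sum_{|x_j-x|\le L}\ \sum_\alpha c_{j\alpha}\,\partial^\alpha k(x_j-u,z_j)\Big|\le\frac{\delta}{(1+|x-u|)^{d+1}}
\quad\text{for all }u. \tag{13}
$$

*Step 2: the initial nodes.* Let $\theta>0$ be small. Project a fine cubical subdivision of the boundary of a cube onto $S^d$. Enlarge each cell slightly, and use normal coordinates on it. This gives finitely many charts $\varphi_i:O_i\to S^d$, with $O_i\subset\mathbf R^d$ open, and continuous functions $0\le\chi_i\le1$ compactly supported in $O_i$, such that:

- each chart changes distances by a factor between $1-\theta$ and $1+\theta$;
- the images of the interiors of the sets $\{\chi_i=1\}$ cover $S^d$;
- the number of charts containing any one point is bounded in terms of $d$;
- $\sum_i\operatorname{vol}(O_i)\le(1+\varepsilon')|S^d|$.

Whenever $\chi_i(x_j/B)>0$, place a node at $\varphi_i(x_j/B)$ with height $z_j$ and weight $B^{-d}a_j\chi_i(x_j/B)$. List these nodes, heights and weights as $(\omega_n,z_n,w_n)$, $n\le N$. By (i) and (1), $N\le(1+\varepsilon)D_B/(d+2)$ if $\varepsilon'$ is small and $B$ is large. A ball of radius $1/B$ contains at most $C$ nodes, and each weight is at most $CB^{-d}$. *Here and below the constants do not depend on $\theta$, once $B$ is large enough in terms of $\theta$.*

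Put
$$
K_B(\omega,y;z)=\sum_l\Psi(l/B)\,\sigma_B(l/B,z)\,Z_l(\omega\cdot y).
$$
Let $K_B^0$ be the same sum without $\sigma_B$. It reproduces $V_B$. For $f\in V_B$, define
$$
U_f(\omega,z)=\int K_B(\omega,y;z)f(y)\,dy=\sum_l\sigma_B(l/B,z)f_l(\omega).
$$
We scale derivatives by attaching a factor $1/B$ to each derivative in $\omega$. By (5) and (7), $K_B^0$, $K_B$ and the scaled derivatives of $K_B$ in $(\omega,z)$ up to order two are bounded by
$$
CB^d\,(1+B\operatorname{dist}(\omega,y))^{-d-2}, \tag{14}
$$
for $z$ within distance one of the heights in use.

In a chart, (6) and (7) give
$$
B^{-d}K_B(\varphi_i(x/B),\varphi_i(u/B);z)=k(x-u,z)+o(1), \tag{15}
$$
uniformly for $x-u$ bounded and $x$ at bounded distance from $B\operatorname{supp}\chi_i$. Here $o(1)$ refers to $B\to\infty$ followed by $\theta\to0$. Since the second derivatives are bounded, (15) also holds for first derivatives in $(x,z)$. The analogous statement holds for $K_B^0$ and $k(\cdot,0)$.

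*Step 3: the rule is nearly null.* We claim that
$$
\sup_y\Big|\sum_nw_nK_B(\omega_n,y;z_n)\Big|=o(1). \tag{16}
$$
Fix $L'$. By (14), nodes farther than $L'/(2B)$ from $y$ contribute $O(1/L')$ in absolute value. For large $B$, only the boundedly many charts containing $y$ have nearer nodes. In such a chart write $y=\varphi_i(u/B)$. By (15), its nodes with $|x_j-u|\le L'$ contribute
$$
\chi_i(u/B)\sum_{|x_j-u|\le L'}a_jk(x_j-u,z_j)+o(1).
$$
By (12), this is $O(1/L')+o(1)$. Since $L'$ is arbitrary, (16) follows.

*Step 4: a sampling inequality.* Let $\mathcal D_nf$ be the value of $|U_f|+B^{-1}|\nabla_\omega U_f|+|\partial_zU_f|$ at $(\omega_n,z_n)$. We show that
$$
\|f\|_1\le C_1\sum_nw_n\mathcal D_nf,\qquad f\in V_B. \tag{17}
$$
Given $\omega$, choose a chart with $\omega=\varphi_i(x/B)$ and $\chi_i=1$ within distance $L/B$ of $x/B$. This is possible for large $B$. Subtract from $K_B^0(\omega,y)$ the combination of $K_B$ and its scaled chart derivatives at the nodes that has the coefficients in (13). Call the difference $E(\omega,y)$. Then
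$$
|E(\omega,y)|\le C_d\,\delta\,B^d(1+B\operatorname{dist}(\omega,y))^{-d-1},
$$
where $C_d$ depends only on $d$. For $B\operatorname{dist}(\omega,y)\ge L'$, with $L'$ large in terms of $L$ and $\delta$, this follows from (14). For the other $y$, it follows from (13) and (15) when $\theta$ is small and $B$ is large.

Integration against $f$ gives
$$
|f(\omega)|\le C\,{\sum_n}'\,\mathcal D_nf+\int|E(\omega,y)|\,|f(y)|\,dy .
$$
The primed sum is over nodes within $2L/B$ of $\omega$ whose cutoff equals one. Their weights are at least $cB^{-d}$. Integrate over $\omega$, with $\delta$ fixed so small that the last term contributes at most $\|f\|_1/2$. This proves (17).

*Step 5: correction.* Let $\zeta=(b_n,v_n,h_n)_{n\le N}$, where $b_n,h_n\in\mathbf R$ and $v_n$ is a tangent vector at $\omega_n$. Let $\|\zeta\|$ be the maximum of all the $|b_n|,|v_n|,|h_n|$. Give $V_B^*$ the norm dual to $\|\cdot\|_1$, and define
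$$
\Phi(\zeta)f=\sum_nw_n(1+b_n)\,U_f\big(\exp_{\omega_n}(v_n/B),\ z_n+h_n\big).
$$
By (14), $\|D^2\Phi\|\le C_2$ on the unit ball. By (16), $\|\Phi(0)\|=o(1)$. By (17) and duality, every $\ell\in V_B^*$ has a preimage under $D\Phi(0)$ of norm at most $C_1\|\ell\|$.

Patch affine right inverses of $D\Phi(0)$ by a partition of unity on the unit sphere of $V_B^*$, and extend by homogeneity. This gives a continuous right inverse $J$ with $\|J\ell\|\le2C_1\|\ell\|$. Put
$$
\rho=\min\{1/2,\ 1/(4C_1C_2)\},\qquad c=\rho/(8C_1).
$$
Fix $\theta$ so small that $\|\Phi(0)\|\le c$ for large $B$.

For $\|g\|_\infty\le c$, let $\ell_gf=\int fg$, so that $\|\ell_g\|\le c$. We use the iteration of Graves (1950):
$$
\zeta_0=0,\qquad\zeta_{q+1}=\zeta_q+J(\ell_g-\Phi(\zeta_q)).
$$
On the ball of radius $\rho$ we have $\|D\Phi-D\Phi(0)\|\le1/(4C_1)$. So each step at least halves the residual. The initial residual is at most $2c$, and the total displacement is at most $8C_1c=\rho$. The iterates converge uniformly in $g$ to a continuous solution of $\Phi(\zeta)=\ell_g$.

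Since $\rho\le1/2$, the new weights are positive with bounded sum, and the new heights lie in $[-C,-1]$. Taking $f\in H_l$ gives the stated identity. □
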